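\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bA}{\bar A}
\newcommand{\tO}{\widetilde O}
\newcommand{\cV}{\mathcal V}
\newcommand{\cC}{\mathcal C}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fb}{\mathfrak b}
\newcommand{\qR}{q_{\mathrm{RR}}}
\newcommand{\tRR}{\theta_{\mathrm{RR},\alpha}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\diag}{diag}

\title{Extrapolation Weights and the Sign of the Coverage Error\\
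in Self-Normalized Temporal-Difference Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Richardson--Romberg (RR) inference for temporal-difference (TD) learning
combines recursions with stepsizes $a_\ell\alpha$ using weights $w_\ell$
chosen to remove bias. We ask whether the weights can also keep the
self-normalized confidence region from undercovering. For linear TD under
Markov sampling, with $\alpha\propto n^{-\nu}$ and any $\nu\in(0,1)$, we
identify the coverage error of the region for the stationary target to order
$1/(n\alpha)$. The expansion holds for contrasts of any fixed dimension and
needs no Cram\'er condition, so finite-state problems are included. It implies
that coverage is eventually at least nominal on every problem if and only if
$\sum_\ell w_\ell/a_\ell=0$. None of the usual RR designs satisfies this
equation, and one extra recursion suffices to impose it. No choice of weights
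cancels the leading error on every problem. Under the same equation and for
$\nu>1/2$, however, extrapolating the self-normalizers cancels it, in one pass
and without a tuning parameter. With sufficiently high RR order, the original
region covers the projected Bellman solution with error
$O(n^{-1+\epsilon})$, for any prescribed $\epsilon>0$.
\end{abstract}

\begin{quote}\small\noindent\textbf{Keywords:} temporal-difference learning,
self-normalization, Richardson--Romberg extrapolation, coverage expansion,
Markovian sampling
\end{quote}

\section{Introduction}

\subsection{Overview and Design Question}

A confidence region for the value of a policy should err on the side of
covering too often. First-order theory cannot tell whether it does, since it
only shows that coverage converges to the nominal level. The direction of
approach matters for TD learning with a small stepsize $\alpha$, because a
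trajectory of length $n$ then contains only about $n\alpha$ relaxation times.

\citet{ZZS} construct one-pass confidence regions by running several TD
recursions on one trajectory, combining them with RR weights, and
self-normalizing the combined path. In their ten-dimensional FrozenLake
experiment, nominal $95\%$ intervals have coverage between $0.877$ and $0.923$
at the three smallest stepsizes, after $10^6$ observations. The target there
is the stationary mean, so stationary bias cannot be the cause. They leave the
mechanism open. Their limit law is the same for all RR designs, and the
weights are chosen only to satisfy
\begin{equation}\label{eq:rr}
 \sum_{\ell=1}^Lw_\ell=1,\qquad
 \sum_{\ell=1}^Lw_\ell a_\ell^j=0,\quad j=1,\dots,\qR .
\end{equation}

The weights also determine the serial correlation of the path that is
self-normalized. This suggests a question: \emph{can one choose them, knowing
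nothing about the problem, so that the coverage error has the safe sign?} The
answer depends on a moment that does not appear in \eqref{eq:rr},
\[
 \omega:=\sum_{\ell=1}^L\frac{w_\ell}{a_\ell}.
\]
Call a design \emph{balanced} if $\omega=0$. We prove an expansion of the form
\[
 \text{coverage}-\text{nominal level}
 =\frac{(\text{a positive term})-\omega\cdot(\text{a problem-dependent term})+o(1)}{n\alpha},
\]
and deduce that the balanced designs are exactly those that are eventually
conservative on every problem. An example with $\qR=1$ has nodes $(1,2,4)$ and
weights $(-2,5,-2)$.

\subsection{Contributions}

\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item We obtain the $1/(n\alpha)$ term of the coverage probability for the
actual TD recursion, with Markovian and multiplicative noise, at every
stepsize exponent in $(0,1)$ (Theorem~\ref{thm:exp}). For the projected
Bellman solution this gives coverage error $O(n^{-1+\nu})$ whenever
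$\nu>2/(2\qR+3)$ (Theorem~\ref{thm:star}).
\item We characterize the designs whose error has the safe sign on all
problems (Theorem~\ref{thm:design} and Corollary~\ref{cor:iff}). For the usual
designs, on a class that includes all one-dimensional problems, each
additional order of extrapolation makes undercoverage worse.
\item For balanced designs we give a one-pass normalizer that cancels the
leading error when $\nu>1/2$ (Theorem~\ref{thm:corr}). Balance also extends
the range in which no burn-in is needed for nominal limiting coverage from
$\nu<1/2$ to $\nu<2/3$ (Proposition~\ref{prop:cold}).
\end{enumerate}

\subsection{Relation to Existing Work}

Brownian-bridge self-normalization is developed by \citet{KVB} and
\citet{Shao}, and applied to stochastic gradient descent by \citet{Lee}. Its
higher-order accuracy is known for a fixed Gaussian time series from
\citet{Jansson}, \citet{SPJ}, and \citet{ZS}. The Gaussian part of our
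calculation is in that tradition. TD iterates are not Gaussian, may be driven
by discrete data, and have a memory that grows with $n$.

For stochastic approximation, \citet{Butyrin} identify the leading constant in
the normal approximation error under independent sampling and decreasing
stepsizes. \citet{Suvorikova} compute the corresponding variance deficit for
quadratic problems with additive noise, and \citet{LLZ} give weak convergence
rates for partial-sum paths. Under Markov sampling, \citet{Samsonov} and
\citet{WWR} prove normal approximation bounds of order $n^{-1/4}$ up to
logarithms. Those bounds are nonasymptotic and also control one-sided events.
Our expansion is asymptotic and uses the symmetry of the region, which allows
errors far below $n^{-1/2}$. Table~\ref{tab:lit} compares the closest results.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Work & Data & Statistic & Conclusion\\
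\midrule
\citet{ZS} & Gaussian series & Self-normalized & Expansion\\
\citet{Butyrin} & i.i.d.\ updates & Averaged iterate & Leading error\\
\citet{ZZS} & Markovian TD & Self-normalized RR & Limit law\\
This paper & Markovian TD & Self-normalized RR & Expansion and its sign\\
\bottomrule
\end{tabular}
\caption{Closest results on distributional accuracy.}\label{tab:lit}
\end{table}

RR extrapolation is used to cancel positive powers of the stepsize by
\citet{DDB}, \citet{HCX}, and \citet{KW}. The idea of deliberately reversing
the sign of a variance bias appears in the lugsail lag windows of \citet{VF},
whose direction of bias depends on the sign of the serial correlation.

The proofs borrow three devices. The linearization is that of \citet{AMP} and
\citet{Durmus}. The cumulant expansion under local dependence is of the type
studied by \citet{RR03}. Symmetrization of a quadratic form, as a substitute
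for Cram\'er's condition, is due to \citet{Gotze}; see also \citet{BG}.

Sections~\ref{sec:setup} and~\ref{sec:ass} give the setting.
Section~\ref{sec:main} states the expansion and the characterization,
Section~\ref{sec:corr} the corrected normalizer, and Section~\ref{sec:star}
the results for the projected Bellman solution. Section~\ref{sec:num}
evaluates the constants. The appendices contain the proofs.

\section{Policy Evaluation and Confidence Regions}\label{sec:setup}

\subsection{Recursions and Targets}

Let $\{Y_t\}_{t\in\mathbb Z}$ be a stationary Markov chain with kernel $P$,
and let $A_t=\mathcal A(Y_t)\in\R^{d\times d}$ and
$b_t=\mathcal B(Y_t)\in\R^d$. In on-policy TD(0) with features $\varphi$ and
discount $\gamma$, a transition from $s$ to $s'$ gives
$A_t=\varphi(s)\{\varphi(s)-\gamma\varphi(s')\}^\top$, and $b_t$ is the reward
times $\varphi(s)$. Put $\bA=\E A_t$. The projected Bellman solution is
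$\theta^*=\bA^{-1}\E b_t$. Define
\[
 \xi_t=b_t-A_t\theta^*,\qquad
 \Sigma=\sum_{j\in\mathbb Z}\E\,\xi_j\xi_0^\top,\qquad
 \Omega=\bA^{-1}\Sigma\bA^{-\top}.
\]

A \emph{design} of order $\qR\ge0$ consists of distinct positive nodes
$a_1,\dots,a_L$ and real weights satisfying \eqref{eq:rr}. It is
\emph{minimal} if $L=\qR+1$; these are the usual RR designs. With
$\alpha_\ell=a_\ell\alpha$, the recursions and their combination are
\[
 \theta_t^\ell=(I-\alpha_\ell A_t)\theta_{t-1}^\ell+\alpha_\ell b_t,
 \qquad \vartheta_t=\sum_\ell w_\ell\theta_t^\ell .
\]
The stationary mean of $\vartheta_t$ is denoted by $\tRR$.

\subsection{Self-Normalized Region}

Fix a contrast $R\in\R^{q\times d}$ and a level $1-\eta\in(0,1)$. Let
$\bar\vartheta_n=n^{-1}\sum_{t=1}^n\vartheta_t$, write
$x^{\otimes2}=xx^\top$, and set
\begin{equation}\label{eq:V}
 \widehat V_n=\frac1{n^2}\sum_{s=1}^n
 \Bigl\{\sum_{t=1}^sR(\vartheta_t-\bar\vartheta_n)\Bigr\}^{\otimes2}.
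\end{equation}
For a positive definite matrix $V$, define
\[
 \cC_n(V)=\{u\in\R^q:
 n(R\bar\vartheta_n-u)^\top V^{-1}(R\bar\vartheta_n-u)\le\kappa\},
\]
and let $\cC_n(V)$ be empty otherwise. Here $\kappa$ is the $(1-\eta)$
quantile of $Z_0^\top K^{-1}Z_0$, where $Z_0,Z_1,\dots$ are independent
$N(0,I_q)$ vectors and
\[
 K=\sum_{j\ge1}(j\pi)^{-2}Z_j^{\otimes2}
\]
is the integrated outer product of a Brownian bridge. The region of
\citet{ZZS} is $\cC_n(\widehat V_n)$.

\section{Assumptions}\label{sec:ass}

\begin{assumption}[Problem and contrast]\label{a:prob}
The chain is irreducible and aperiodic on a Polish space, with invariant law
$\mu$, and $\sup_y\|P^k(y,\cdot)-\mu\|_{\rm TV}\le C_0\rho^k$ for some
$\rho<1$. The maps $\mathcal A$ and $\mathcal B$ are bounded and measurable.
The eigenvalues of $\bA$ have positive real parts, and
$\Gamma:=R\Omega R^\top\succ0$.
\end{assumption}

\begin{assumption}[Stepsize and burn-in]\label{a:step}
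The run of length $n$ uses $\alpha=c_0n^{-\nu}$, where $c_0>0$ and
$\nu\in(0,1)$ are fixed. The recursions are stationary, or are started from
fixed vectors at least $\alpha^{-1}\log^2n$ steps before time zero.
\end{assumption}

Assumption~\ref{a:prob} collects the conditions of \citet{ZZS}, and the
required burn-in is $o(n)$. We use the following results from that paper. In
the first, $p>2$ is arbitrary, $\alpha$ is below a threshold depending on $p$,
and the constants do not depend on $\alpha$.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item (Theorems 1 and 2.) Uniformly in the initial state $y$,
\[
 \E_y\|(I-\alpha A_t)\cdots(I-\alpha A_1)u\|^p\le Ce^{-c\alpha t}\|u\|^p .
\]
There is a unique adapted stationary solution in $L^p$, with norm at most $C$.
After $t$ steps, a recursion started from $\theta_0$ is within
$Ce^{-c\alpha t}(1+\|\theta_0\|)$ of it in $L^p$.
\item (From the bias expansion of \citealp{HCX}.)
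$\|\tRR-\theta^*\|=O(\alpha^{\qR+1})$.
\item (Theorem 7.) If $1/\{2(\qR+1)\}<\nu<1$, the stationary recursions
satisfy $n^{-1/2}\sum_{t\le nr}(\vartheta_t-\theta^*)\Rightarrow
\Omega^{1/2}W_d(r)$ in $D([0,1],\R^d)$, with $W_d$ a standard Brownian motion.
\end{enumerate}
Only Section~\ref{sec:star} needs (F2) and (F3).

\section{Coverage Theory for the Stationary Target}\label{sec:main}

\subsection{The Leading Error}

For $M\succ0$, let $\Phi(M)=\Pr(Z_0^\top M^{-1}Z_0\le\kappa)$. The constants
\[
 \fa=2\,\E\tr\{K\nabla\Phi(K)\},\qquad \fb=\E\tr\nabla\Phi(K)
\]
are finite, strictly positive, and depend only on $q$ and $\eta$. The design
and the problem enter through $H(u)=\sum_\ell w_\ell e^{-a_\ell\bA u}$ and
\begin{equation}\label{eq:Delta}
 \Delta=\frac1q\tr\left[\Gamma^{-1}R
 \left\{\int_0^\infty H(u)\,\Omega\,H(u)^\top du-\omega\,\bA^{-1}\Omega\right\}
 R^\top\right].
\end{equation}

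\begin{theorem}[Coverage expansion]\label{thm:exp}
Under Assumptions~\ref{a:prob} and~\ref{a:step}, there is $\delta_0>0$ such
that
\[
 \Pr\{R\tRR\in\cC_n(\widehat V_n)\}
 =1-\eta+\frac{(\fa+\fb)\,\Delta}{n\alpha}
 +O\!\left(\frac{n^{-\delta_0}}{n\alpha}\right).
\]
\end{theorem}

The two terms in \eqref{eq:Delta} have separate origins. Up to multiplicative
noise, a partial sum of iterates is a random walk minus the increment of a
stationary boundary process. The integral is the variance of that process. It
inflates the normalizer more than the estimation error, and so raises
coverage. The second term is the covariance between the boundary process and
the walk. Level $\ell$ contributes to it in proportion to $1/a_\ell$ whatever
$\bA$ may be, which is why a single linear equation removes it.

\subsection{Designs with a Safe Sign}

\begin{theorem}[Sign of the coefficient]\label{thm:design}\leavevmode
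\begin{enumerate}[label=(\roman*)]
\item If $\omega=0$, then $\Delta>0$ for every problem and contrast satisfying
Assumption~\ref{a:prob}.
\item If $\omega\ne0$, then for every discount factor both signs of $\Delta$
occur among on-policy TD problems with four states, two features, and a scalar
contrast.
\item For a minimal design, $\omega=\sum_\ell1/a_\ell>0$. Let $X$ and $X'$ be
independent copies of a sum of independent exponential variables with rates
$a_1,\dots,a_L$. If $\bA\Omega$ is symmetric, in particular if $d=1$, then
\[
 \Delta=-\frac{\E|X-X'|}{2q}\,
 \tr(\Gamma^{-1}R\bA^{-1}\Omega R^\top)<0 .
\]
This value strictly decreases when a node is added to raise the order.
\end{enumerate}
\end{theorem}

\begin{corollary}[Characterization]\label{cor:iff}
Fix a design, a level, and a stepsize sequence as in
Assumption~\ref{a:step}. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
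\item $\sum_\ell w_\ell/a_\ell=0$.
\item For every problem and contrast satisfying Assumption~\ref{a:prob},
$\Pr\{R\tRR\in\cC_n(\widehat V_n)\}\ge1-\eta$ for all sufficiently large $n$.
\end{enumerate}
\end{corollary}

Balance costs one recursion. For any $\qR+2$ distinct nodes, the equations
\eqref{eq:rr} and $\omega=0$ form a Vandermonde system in $w_\ell/a_\ell$, and
so have a unique solution. The limiting covariance $\Gamma$ is unchanged.
Parts (i) and (ii) also show that no design has $\Delta=0$ on all problems.
Cancelling the error therefore requires a change in the statistic.

\section{Online Cancellation of the Leading Error}\label{sec:corr}

Let $\widehat V_n^\ell$ be \eqref{eq:V} computed from level $\ell$ alone, and
define
\begin{equation}\label{eq:Vtilde}
 \widetilde V_n=(1-\tau_*)\widehat V_n+\tau_*\sum_\ell w_\ell\widehat V_n^\ell,
 \qquad \tau_*=\frac35\Bigl(1+\frac{\fa}{\fb}\Bigr).
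\end{equation}

\begin{theorem}[Extrapolated normalizer]\label{thm:corr}
Suppose that Assumptions~\ref{a:prob} and~\ref{a:step} hold, the design is
balanced, and $\nu>1/2$. Then, for some $\delta_0>0$,
\[
 \Pr\{R\tRR\in\cC_n(\widetilde V_n)\}
 =1-\eta+O\!\left(\frac{n^{-\delta_0}}{n\alpha}\right).
\]
\end{theorem}

The condition $\nu>1/2$ describes the runs in which the uncorrected error is
of larger order than $n^{-1/2}$. Like the critical value, $\tau_*$ depends
only on $q$ and $\eta$. Each normalizer in \eqref{eq:Vtilde} is a function of
the running sum $U_t$ of its contrast path and of the accumulators
$\sum_tU_t^{\otimes2}$ and $\sum_ttU_t$. The correction thus needs $O(Lq^2)$
extra memory and no estimate of $\bA$ or $\Omega$.

\section{Inference for the Projected Bellman Solution}\label{sec:star}

\begin{theorem}[Coverage of $\theta^*$]\label{thm:star}
If in addition $\nu>2/(2\qR+3)$, then Theorem~\ref{thm:exp},
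Corollary~\ref{cor:iff}, and Theorem~\ref{thm:corr} hold with $\theta^*$ in
place of $\tRR$.
\end{theorem}

The coverage error for $R\theta^*$ is then $O(n^{-1+\nu})$. First-order RR
allows any rate exponent below $3/5$, and the attainable exponent tends to one
as $\qR$ increases.

The moment $\omega$ also multiplies the accumulated effect of a common
starting value. Without burn-in, the RR results of \citet{ZZS} and \citet{KW}
require $\alpha\sqrt n\to\infty$. For self-normalized inference, balance
weakens this requirement.

\begin{proposition}[No burn-in]\label{prop:cold}
Let Assumption~\ref{a:prob} hold, let the design be balanced, and start all
levels at time zero from the same fixed vector. If $\alpha=c_0n^{-\nu}$ with
$1/\{2(\qR+1)\}<\nu<2/3$, then
$\Pr\{R\theta^*\in\cC_n(\widehat V_n)\}\to1-\eta$.
\end{proposition}

\section{Numerical Values}\label{sec:num}

For $q=1$ we have $\E e^{-s^2K/2}=(s/\sinh s)^{1/2}$, and the $\chi_1^2$
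density at $x$ equals $\pi^{-1}\int_0^\infty e^{-x(1+v^2)/2}dv$. With
$s=\{\kappa(1+v^2)\}^{1/2}$, it follows that
\[
 \fb=\frac\kappa\pi\int_0^\infty\sqrt{\frac s{\sinh s}}\,dv,\qquad
 \fa=\frac\kappa\pi\int_0^\infty\sqrt{\frac s{\sinh s}}\;
 \frac{s\coth s-1}{s^2}\,dv .
\]
At the $95\%$ level, $\kappa\approx45.52$, and quadrature gives
$\fa\approx0.165$, $\fb\approx1.48$, and $\tau_*\approx0.67$. These
approximations are not used in any proof. Table~\ref{tab:num} evaluates the
leading term for four designs.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llcccc@{}}
\toprule
Nodes & Weights & $\qR$ & $\omega$ & $\lambda\Delta$ & Leading coverage error\\
\midrule
$(1)$ & $(1)$ & 0 & $1$ & $-1/2$ & $-0.82/(n\alpha\lambda)$\\
$(1,2)$ & $(2,-1)$ & 1 & $3/2$ & $-7/12$ & $-0.96/(n\alpha\lambda)$\\
$(1,2,4)$ & $(8/3,-2,1/3)$ & 2 & $7/4$ & $-217/360$ & $-0.99/(n\alpha\lambda)$\\
$(1,2,4)$ & $(-2,5,-2)$ & 1 & $0$ & $7/20$ & $+0.58/(n\alpha\lambda)$\\
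\bottomrule
\end{tabular}
\caption{Nominal $95\%$ intervals when $d=1$ and $\bA=\lambda$. Entries are
computed from Theorem~\ref{thm:exp}, not simulated.}\label{tab:num}
\end{table}

\section{Discussion}

The moments $\sum_\ell w_\ell a_\ell^j$ with $j\ge1$ control the center of the
confidence region. The moment with $j=-1$ determines whether its coverage
error has a sign that is independent of the problem. The expansion offers a
mechanism for the small-stepsize undercoverage seen by \citet{ZZS}, although
we have not evaluated $\Delta$ for their environments.

The results hold for each fixed problem. In particular, the horizon beyond
which Corollary~\ref{cor:iff}(b) applies depends on the problem, and no
uniformity in conditioning, mixing, or dimension is claimed. A fixed stepsize
is excluded, because the higher cumulants can then contribute at the same
order as $\Delta$. We also leave open a correction without tuning parameters
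for $\nu\le1/2$, where multiplicative noise can dominate the differences
between levels.

\appendix

\section{Linearization and Finite Memory}\label{app:lin}

Write $T=n\alpha$. For a random or deterministic quantity, $X=\tO(r_n)$ means
that, for every $p$ and $\epsilon>0$, $\|X\|_{L^p}\le n^\epsilon r_n$ for all
large $n$, uniformly in the time indices and other varying parameters. The
notation is preserved by products, conditional expectations, and maxima over
polynomially many indices. We call $X$ \emph{negligible} if $X=\tO(n^{-A})$
for every $A$. By (F1), the iterates after the burn-in of
Assumption~\ref{a:step} differ negligibly from the stationary ones.

Let $h_t^\ell$ be the stationary iterate minus $\theta^*$, and define
\[
 J_t^\ell=\alpha_\ell\sum_{s\le t}(I-\alpha_\ell\bA)^{t-s}\xi_s,\qquad
 r_t^\ell=h_t^\ell-J_t^\ell,\qquad
 u_t^\ell=(\alpha_\ell^{-1}\bA^{-1}-I)J_t^\ell .
\]

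\begin{lemma}[Moments and cumulants]\label{lem:lin}
For every $p$, $\|J_t^\ell\|_{L^p}=O(\sqrt\alpha)$ and
$\|r_t^\ell\|_{L^p}=O(\alpha)$. Uniformly in $j\ge0$,
\begin{equation}\label{eq:covJ}
 \Cov(J_{t+j}^k,J_t^\ell)=\alpha a_ka_\ell\int_0^\infty
 e^{-a_k\bA(v+\alpha j)}\Sigma e^{-a_\ell\bA^\top v}dv+O(\alpha^2).
\end{equation}
Joint cumulants of order $k\in\{3,4\}$ of coordinates of the $h_t^\ell$, at
arbitrary times and levels, are $O(\alpha^{(k+1)/2})$.
\end{lemma}

\begin{proof}
A bounded centered function $f$ can be written as
$f(Y_s)=D_s+\phi(Y_{s-1})-\phi(Y_s)$, where $\phi=\sum_{j\ge1}P^jf$ is bounded
and the $D_s$ are bounded martingale differences. For deterministic matrices
$M_s$ and adapted vectors $v_s$, Burkholder's inequality and summation by
parts give, with $\|\cdot\|_p$ the $L^p$ norm and $p\ge2$,
\begin{multline}\label{eq:poisson}
 \Bigl\|\sum_sM_sf(Y_s)v_{s-1}\Bigr\|_p
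 \le C\Bigl(\sum_s\|M_s\|^2\|v_{s-1}\|_p^2\Bigr)^{1/2}\\
 +C\sum_s\bigl(\|M_{s+1}-M_s\|\|v_s\|_p+\|M_s\|\|v_s-v_{s-1}\|_p\bigr).
\end{multline}
Take $M_s=\alpha_\ell(I-\alpha_\ell\bA)^{t-s}1_{s\le t}$. These weights have
supremum and total variation $O(\alpha)$, and their norms sum to $O(1)$. Hence
$\|J_t^\ell\|_p=O(\sqrt\alpha)$. Subtracting the recursions gives
$r_t^\ell=-\sum_sM_s(A_s-\bA)h_{s-1}^\ell$. By (F1), $\|h_s^\ell\|_p=O(1)$, so
$\|h_s^\ell-h_{s-1}^\ell\|_p=O(\alpha)$. Thus
$\|r_t^\ell\|_p\le C(\sqrt\alpha\|h_t^\ell\|_p+\alpha)$. This first yields
$\|h_t^\ell\|_p=O(\sqrt\alpha)$ and then $\|r_t^\ell\|_p=O(\alpha)$.

In the double sum for the covariance, a pair of noise terms at lag $i$ has
covariance $O(\rho^{|i|})$. Shifting one weight sequence by $i$ costs
$O(|i|\alpha^2)$ in total. The covariance is therefore, up to $O(\alpha^2)$,
that obtained from uncorrelated noise with variance $\Sigma$. A Riemann sum
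and $(I-\alpha\bA)^i=e^{-\alpha\bA i}+O(\alpha e^{-c\alpha i})$ give
\eqref{eq:covJ}.

A joint cumulant of the $\xi_s$ is $O(\rho^g)$, where $g$ is the largest gap
between consecutive times. Indeed, making the two sides of the gap independent
changes each mixed moment by $O(\rho^g)$ and makes the cumulant zero. These
cumulants are thus summable with one time fixed, and cumulants of order $k$ of
the $J_t^\ell$ are $O(\alpha^{k-1})$. By multilinearity and H\"older's
inequality, replacing $J$ by $J+r$ costs $O(\alpha^{(k+1)/2})$.
\end{proof}

Uniform ergodicity implies a minorization
$P^{k_0}(y,\cdot)\ge\epsilon_0\mu'$ for all $y$, for some $k_0$,
$\epsilon_0>0$, and probability $\mu'$ \citep[Theorem 16.0.2]{MT}. Generate
the chain $k_0$ steps at a time from i.i.d.\ innovations, as follows. With
probability $\epsilon_0$ the endpoint is drawn from $\mu'$, regardless of the
current state; otherwise it is drawn from the residual kernel. The
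intermediate states are then drawn conditionally on both endpoints. Chains
driven by the same innovations coalesce after a time with a geometric tail,
and the stationary chain is a function of the two-sided innovation sequence.

Let $m$ be the least multiple of $2k_0$ exceeding $\alpha^{-1}\log^2n$. Block
$j$ consists of the times in $((j-1)m,jm]$, and $\mathsf U_j$ denotes its
innovations.

\begin{lemma}[Restarting]\label{lem:restart}
At a multiple $s_0$ of $m$, restart the chain at a fixed state $y_0$ and
restart $h^\ell,J^\ell$ at zero, keeping the innovations. For $t\ge s_0+m$,
this changes $h_t^\ell$, $J_t^\ell$, $r_t^\ell$, and $u_t^\ell$ negligibly.
\end{lemma}

\begin{proof}
The restarted recursions are bounded in $L^p$, by (F1) and the Markov property
applied to each term of their expansions. Outside an event of probability
$O(e^{-cm})$, the chains coalesce by time $s_0+m/2$. From that time, (F1)
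contracts the difference in $h^\ell$ by $O(e^{-c\alpha m})$ in $L^p$, and
$I-\alpha_\ell\bA$ does the same for $J^\ell$. H\"older's inequality handles
the exceptional event. Finally, $\alpha m\ge\log^2n$.
\end{proof}

Each of these variables in block $j$ is thus, up to a negligible error, a
function of $(\mathsf U_{j-1},\mathsf U_j)$. Apply the
Marcinkiewicz--Zygmund inequality to odd and even blocks separately. Over
$b\le n$ consecutive times, the centered sum of $h^\ell$ is
$\tO(\sqrt{b+m})$ and that of $r^\ell$ is $\tO(\sqrt{\alpha(b+m)})$. Summing
the recursion for $J^\ell$ now gives
\begin{equation}\label{eq:sum}
 \sum_{t=s+1}^{s+b}(h_t^\ell-\E h_t^\ell)
 =\bA^{-1}\sum_{t=s+1}^{s+b}\xi_t-(u_{s+b}^\ell-u_s^\ell)
 +\tO\bigl(\sqrt{\alpha(b+m)}\bigr).
\end{equation}

Let $C(j)=\Cov(R\vartheta_{t+j},R\vartheta_t)$ in stationarity. It is
negligible for $|j|\ge2m$. By Lemma~\ref{lem:lin}, for $j\ge0$,
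\[
 C(j)=\alpha R\varrho(\alpha j)R^\top+O(\alpha^{3/2}),\qquad
 \varrho(v)=\int_0^\infty H'(u+v)\,\Omega\,H'(u)^\top du .
\]
We have $H(0)=I$ and $\int_0^\infty H=\omega\bA^{-1}$. Fubini's theorem and
two integrations by parts give
\[
 \int_0^\infty(\varrho+\varrho^\top)=\Omega,\qquad
 \int_0^\infty v\varrho(v)\,dv
 =\omega\bA^{-1}\Omega-\int_0^\infty H\Omega H^\top .
\]
Consequently $\Gamma_n:=\sum_{|j|\le2m}C(j)=\Gamma+\tO(\sqrt\alpha)$, and
\begin{equation}\label{eq:en}
 e_n:=-\frac1{qn}\sum_{j=1}^{2m}j\tr\{\Gamma_n^{-1}C(j)\}
 =\frac{\Delta+\tO(\sqrt\alpha)}T .
\end{equation}
Neither the coverage events nor $\Delta$ and $e_n$ change when $R$ is replaced
by $\Gamma_n^{-1/2}R$. We make this replacement, so that $\Gamma_n=I$.

For $t$ in block $j$, let $x_t^\ell$ be the centered version of $Rh_t^\ell$
obtained by restarting at $(j-2)m$. Define paths indexed by $s=1,\dots,n$ by
\[
 S_s^\ell=n^{-1/2}\sum_{t=1}^sx_t^\ell,\qquad S=\sum_\ell w_\ell S^\ell .
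\]
Then $S=\sum_{j=1}^NX_j$, where $N=\lceil n/m\rceil$ and the contribution
$X_j$ of block $j$ is a function of $(\mathsf U_{j-1},\mathsf U_j)$. The
numbers $N$ and $T$ agree up to logarithmic factors, and
$\|X_j\|_\infty=\tO(m\sqrt{\alpha/n})=\tO(N^{-1/2})$. A joint cumulant of the
$x_t^\ell$ vanishes unless all times are within $O(m)$ of one another. Hence
the cumulant arrays of $S$ satisfy
\begin{equation}\label{eq:cum}
 \|\cum_k(S)\|_\infty=\tO\bigl(n^{1-k/2}m^{k-1}\alpha^{(k+1)/2}\bigr)
 =\tO(\sqrt\alpha\,N^{1-k/2}),\qquad k=3,4 .
\end{equation}

\section{Expansion for Smooth Functionals}\label{app:smooth}

For an array, $\|\cdot\|_\infty$ is the largest absolute entry and
$|\cdot|_1$ is the sum of the absolute entries. For a scalar or array-valued
function, set
\[
 \|F\|_{(k)}=\max_{0\le r\le k}\sup_x
 \frac{|D^rF(x)|_1}{(1+\|x\|_\infty)^8}.
\]

\begin{lemma}[Gaussian comparison]\label{lem:gauss}
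Let $S=\sum_{j=1}^NX_j$ be any sum of centered, $1$-dependent vectors of
dimension polynomial in $n$, with $\|X_j\|_\infty=\tO(N^{-1/2})$. Let $G$ be
centered Gaussian with the covariance of $S$.
\begin{enumerate}[label=(\alph*)]
\item $\E F(S)-\E F(G)=\tO(\|F\|_{(5)}N^{-1/2})$.
\item If $F$ is even and $\|\cum_k(S)\|_\infty=\tO(\beta N^{1-k/2})$ for
$k=3,4$, then
\[
 \E F(S)-\E F(G)=\tO\{\|F\|_{(8)}N^{-1}(\beta+N^{-1/2})\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Both $\|S\|_\infty$ and $\|G\|_\infty$ are $\tO(1)$. Let $\Xi$ be an array
determined by a bounded number of consecutive $X_j$, with
$\|\Xi\|_\infty=\tO(b)$. We claim that, for each fixed $k\ge0$,
\begin{equation}\label{eq:cumexp}
 \E\ip\Xi{f(S)}=\sum_{r=0}^k\ip{c_r}{\E D^rf(S)}
 +\tO\bigl(\|f\|_{(k+1)}\,bN^{-(k+1)/2}\bigr).
\end{equation}
Here the arrays $c_r$ do not depend on $f$, satisfy
$\|c_r\|_\infty=\tO(bN^{-r/2})$, and the remainder is zero if $D^{k+1}f=0$.

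Let $U$ be the sum of the $X_j$ that determine $\Xi$ and of their neighbors.
Then $S-U$ is independent of $\Xi$, so $\E\ip{\Xi-\E\Xi}{f(S-U)}=0$. Expanding
$f(S-U)$ about $S$ gives
\[
 \E\ip\Xi{f(S)}=\ip{\E\Xi}{\E f(S)}
 -\sum_{r=1}^k\frac{(-1)^r}{r!}
 \E\ip{(\Xi-\E\Xi)\otimes U^{\otimes r}}{D^rf(S)}
\]
plus a remainder of the stated kind. Applying the claim of order $k-r$ to the
$r$th summand proves \eqref{eq:cumexp} by induction.

After symmetrization in its last $r$ indices,
$c_r=\cum(\Xi,S,\dots,S)/r!$. To see this, note that these coefficients also
make \eqref{eq:cumexp} exact for polynomials of degree at most $k$, by the
formal identity
\[
 \E\,\Xi e^{\ip zS}=\E e^{\ip zS}\sum_{r\ge0}\frac1{r!}
 \cum(\Xi,\ip zS,\dots,\ip zS).
\]
Monomials of degrees $0,\dots,k$ determine the coefficients successively.

Take $G$ independent of $S$, and put $S(v)=vS+\sqrt{1-v^2}\,G$. Conditionally
on $G$, apply \eqref{eq:cumexp} with $k=3$, $\Xi=X_j$, and
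$f(x)=DF(vx+\sqrt{1-v^2}\,G)$, and sum over $j$. Gaussian integration by parts
cancels the covariance term, leaving
\begin{multline*}
 \frac d{dv}\E F(S(v))
 =\frac{v^2}2\ip{\cum_3(S)}{\E D^3F(S(v))}\\
 +\frac{v^3}6\ip{\cum_4(S)}{\E D^4F(S(v))}+\tO(\|F\|_{(5)}N^{-3/2}).
\end{multline*}
The bounds on $c_r$ give $\|\cum_k(S)\|_\infty=\tO(N^{1-k/2})$. Integration
proves (a), also with $S(v)$ in place of $S$. For (b), apply this version of
(a) to $\ip{\cum_3(S)}{D^3F}$, which is odd and so has Gaussian expectation
zero. The third-order term becomes $\tO(\|F\|_{(8)}\beta/N)$. The fourth-order
term has the same bound directly.
\end{proof}

For a path $x=(x_1,\dots,x_n)$ in $\R^q$, define
\[
 \cV(x)=\frac1n\sum_{s=1}^n\Bigl(x_s-\frac snx_n\Bigr)^{\otimes2},\qquad
 Q(x)=\kappa\cV(x)-x_n^{\otimes2},\qquad
 Q_\infty=\kappa K-Z_0^{\otimes2}.
\]
Equip the symmetric matrices with the Frobenius inner product and norm
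$|\cdot|$. For a smooth function $g$ on this space, put
\begin{gather*}
 \mu_0(g)=\E g(Q_\infty),\qquad
 \mu_1(g)=\E\ip{\nabla g(Q_\infty)}{\kappa I+4\kappa K-2Z_0^{\otimes2}},\\
 \mu_2(g)=\E\ip{\nabla g(Q_\infty)}{\kappa I}.
\end{gather*}

\begin{proposition}[Smooth expansion]\label{prop:smooth}
Let $g$ be invariant under orthogonal conjugation, with derivatives of orders
$0,\dots,8$ bounded by $B$. For the path $S$ of Appendix~\ref{app:lin},
\begin{align*}
 \E g(Q(S))&=\mu_0(g)+\frac\Delta T\mu_1(g)
 +\tO\{BT^{-1}(\sqrt\alpha+T^{-1/2})\},\\
 \E\nabla g(Q(S))&=\frac{\mu_2(g)}{\kappa q}I+\tO(BT^{-1/2}).
\end{align*}
\end{proposition}

\begin{proof}
The function $F=g\circ Q$ is even. Since $|DQ(x)|_1\le C\|x\|_\infty$ and
$|D^2Q|_1\le C$, we have $\|F\|_{(8)}\le CB$. By Lemma~\ref{lem:gauss}(b) and
\eqref{eq:cum}, we may replace $S$ by $G$.

\emph{Covariance perturbation.} Let $W$ be a random walk with $N(0,I/n)$
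increments, and let $\mathcal E=\Cov(G)-\Cov(W)$. Up to negligible errors, the
$q\times q$ blocks $\mathcal E_{st}$ are bounded by
$Cn^{-1}\sum_{j=1}^{2m}j\|C(j)\|=\tO(1/T)$. Counting the pairs of times at
each lag gives, again up to a negligible error,
\begin{equation}\label{eq:E}
 \tr\mathcal E_{st}=qe_n(1+1_{s=t})
\end{equation}
whenever $s,t\ge2m$ and either $s=t$ or $|s-t|\ge2m$.

Along the linear interpolation of the two covariances, the derivative of the
Gaussian expectation of $F$ is the expectation of
$\frac12\ip{\mathcal E}{D^2F}$. Using this twice,
\[
 \E F(G)=\E F(W)+\tfrac12\ip{\mathcal E}{\E D^2F(W)}+\tO(BT^{-2}).
\]
By orthogonal invariance, every block of $\E D^2F(W)$ is a multiple of $I$, so
only the traces of the $\mathcal E_{st}$ matter. Let $\pi_s=1/n$ for $s<n$ and
$\pi_n=1$. The $(s,t)$ block of $\E D^2F(W)$ is at most
$CB(\pi_s\pi_t+\pi_s1_{s=t})$. The pairs excluded from \eqref{eq:E} therefore
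contribute $\tO(BT^{-1}m/n)=\tO(BT^{-2})$. Write $\nabla_v^2$ for the
Laplacian in a variable $v\in\R^q$, and $d_t=x_t-x_{t-1}$ with $x_0=0$. Moving
$d_1$ shifts the whole path, whereas moving $d_n$ shifts only $x_n$. The
first-order term is thus
\begin{equation}\label{eq:lap}
 \frac{e_n}2\,\E\Bigl(\nabla_{d_1}^2+\nabla_{d_n}^2
 +\sum_{s<n}\nabla_{x_s}^2\Bigr)F(W)+\tO(BT^{-2}).
\end{equation}

\emph{Evaluation.} Direct differentiation gives
$\frac12\sum_{s<n}\E\nabla_{x_s}^2F(W)=\E\ip{\nabla g}{\kappa I}+O(B/n)$,
where $\nabla g$ is evaluated at $Q(W)$. For the other two terms, use the
independent standard normal coordinates
\[
 Z_0=\sum_td_t,\qquad
 Z_j=\sqrt2\sum_t\cos\frac{j\pi(t-1/2)}n\,d_t,\quad1\le j<n .
\]
In these coordinates, $\cV(W)=\sum_{j=1}^{n-1}\lambda_{j,n}Z_j^{\otimes2}$
with $\lambda_{j,n}=\{2n\sin(j\pi/2n)\}^{-2}$. Since $F$ is even in each $Z_j$
separately, mixed derivatives in different $Z_j$ have mean zero. Gaussian
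integration by parts then gives
\begin{align*}
 \tfrac12\E(\nabla_{d_1}^2+\nabla_{d_n}^2)F
 &=\E\nabla_{Z_0}^2F+2\sum_{j=1}^{n-1}\cos^2\frac{j\pi}{2n}\,\E\nabla_{Z_j}^2F\\
 &=\E\Bigl\langle\nabla g,\,-2Z_0^{\otimes2}
 +4\kappa\sum_{j=1}^{n-1}\lambda_{j,n}\cos^2\frac{j\pi}{2n}\,Z_j^{\otimes2}
 \Bigr\rangle .
\end{align*}
Both $\lambda_{j,n}$ and $\lambda_{j,n}\cos^2(j\pi/2n)$ equal
$(j\pi)^{-2}+O(n^{-2})$, uniformly in $j<n$. Replacing both matrix sums by $K$
costs $O(B/n)$, here and in $\E F(W)$. Since $1/n=\alpha/T$, the first
assertion follows from \eqref{eq:lap} and \eqref{eq:en}.

For the second, apply Lemma~\ref{lem:gauss}(a), the covariance interpolation,
and the last replacement to each entry of $\nabla g\circ Q$. By invariance,
$\E\nabla g(Q_\infty)$ is a multiple of $I$, and its trace is
$\mu_2(g)/\kappa$.
\end{proof}

\section{Decay of the Characteristic Function}\label{app:cf}

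To pass from smooth functions to coverage, we must resolve the distribution
below the scale $1/T$. For a fixed real $\tau$ and a deterministic
$\sigma_n\in\R^q$, define
\begin{equation}\label{eq:Qn}
 Q_n=\kappa\Bigl\{(1-\tau)\cV(S)+\tau\sum_\ell w_\ell\cV(S^\ell)\Bigr\}
 -(S_n+\sigma_n)^{\otimes2}.
\end{equation}

\begin{lemma}[Intermediate frequencies]\label{lem:cf}
Fix $0<\delta\le\nu/12$. Then $\E e^{\mathrm i\ip\Theta{Q_n}}$ is negligible,
uniformly over symmetric $\Theta$ with
$n^{3\delta}\le|\Theta|\le n^{1+\delta}/m$.
\end{lemma}

\begin{proof}
\emph{Step 1: the bilinear form.} Put $\Theta_0=\Theta/|\Theta|$ and stack the
$x_t^\ell$ into $\mathbf x_t\in\R^{Lq}$. Up to an affine function of
$\mathbf x$, the phase $\ip\Theta{Q_n}$ is
$|\Theta|\,\mathsf B(\mathbf x,\mathbf x)$, where
\begin{gather*}
 \mathsf B(\mathbf x,\mathbf y)=\frac1n\sum_{s,t}\mathbf x_s^\top
 \bigl[\{\kappa k_n(s,t)\mathsf C-ww^\top\}\otimes\Theta_0\bigr]\mathbf y_t,
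 \qquad \mathsf C=(1-\tau)ww^\top+\tau\diag(w),\\
 k_n(s,t)=\frac1n\sum_{j=1}^n(1_{s\le j}-j/n)(1_{t\le j}-j/n).
\end{gather*}
The entries of $\mathsf C$ sum to one, as do those of $ww^\top$. For $s<t$,
$k_n(s,t)$ is a function of $s$ plus a function of $t$, each with increments
$O(1/n)$. Moreover, $k_n(s,t)=k(s/n,t/n)+O(1/n)$, where
\[
 k(v,v')=\frac13-\max(v,v')+\frac{v^2+v'^2}2
 =\sum_{j\ge1}\frac{2\cos(j\pi v)\cos(j\pi v')}{(j\pi)^2}.
\]
The continuous kernel $\kappa k-1$ has infinite rank. For any fixed integer
$D$, we can therefore choose $2D$ distinct points $v_i,v_j'\in(0,1)$ such that
the $D\times D$ matrix $\mathsf M_{ij}=\kappa k(v_i,v_j')-1$ is invertible.

\emph{Step 2: symmetrization.} Choose a multiple $b$ of $m$ such that
$\lambda:=|\Theta|b/n\in[n^\delta,2n^\delta]$. The upper bound on $|\Theta|$
makes this possible, and the lower bound gives $b/n\le2n^{-2\delta}$. At each
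of the times $nv_i$ and $nv_j'$, take a group of $b/m$ consecutive blocks. For
large $n$, the groups are separated by at least two blocks. Let $d^i$ be the
change in $\mathbf x$ caused by replacing the innovations of the group at
$nv_i$ with an independent copy, and define $d'^j$ likewise. Each change is
supported on its group and the following block, and does not depend on the
innovations of other groups.

Condition on the innovations outside the groups, apply the Cauchy--Schwarz
inequality once for each family of groups, and then apply Jensen's inequality.
All terms except the mixed bilinear ones cancel, so
\begin{equation}\label{eq:sym}
 \bigl|\E e^{\mathrm i\ip\Theta{Q_n}}\bigr|^4
 \le\E\exp\Bigl\{2\mathrm i|\Theta|\sum_{i,j}\mathsf B(d^i,d'^j)\Bigr\}.
\end{equation}

\emph{Step 3: the effect of one group.} Run the chain across group $i$ from
$y_0$, once with each copy of its innovations. Let $\zeta_i$ be the difference
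of the two resulting values of $b^{-1/2}\sum_tR\bA^{-1}\xi_t$. Define
$\zeta_j'$ likewise. These $2D$ vectors are i.i.d., and each depends only on
the two copies for its own group.

Apply \eqref{eq:sum} across group $i$ and the following block, before and
after resampling. The initial boundary term is unchanged. The final one
changes negligibly, by Lemma~\ref{lem:restart}. Coalescence at the beginning
and after the end of the group takes $\tO(1)$ steps. Therefore
\[
 b^{-1/2}\sum_td_t^i=\mathbf 1_L\otimes\zeta_i+\tO(\sqrt\alpha),
\]
and all partial sums of $d^i$ are $\tO(\sqrt b)$. The same holds for $d'^j$.
Summation by parts, using the additive form of $k_n$ off the diagonal, gives
\begin{equation}\label{eq:phase}
 |\Theta|\,\mathsf B(d^i,d'^j)
 =\lambda\bigl\{\mathsf M_{ij}\zeta_i^\top\Theta_0\zeta_j'
 +\tO(\sqrt\alpha+b/n)\bigr\}
 =\lambda\mathsf M_{ij}\zeta_i^\top\Theta_0\zeta_j'+\tO(n^{-\delta}).
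\end{equation}

The vector $\zeta_i$ is centered and its covariance tends to $2I$. Restarting
the chain on blocks of length about $\log^2n$ writes it, up to a negligible
error, as a $1$-dependent sum to which Lemma~\ref{lem:gauss}(a) applies. Note
that $b^{-1/2}=O(n^{-6\delta})$. Testing against a complex exponential and
against a smooth bump gives
\begin{equation}\label{eq:zeta}
 |\E e^{\mathrm iz^\top\zeta_i}|\le e^{-|z|^2/2}+(1+|z|)^5\,\tO(n^{-6\delta}),
 \qquad \Pr(e^\top\zeta_i\in\mathcal I)=O(n^{-\delta/2}),
\end{equation}
uniformly over $z$, unit vectors $e$, and intervals $\mathcal I$ of length
$O(n^{-\delta/2})$.

\emph{Step 4: multiplication over groups.} Put
$y_i=\sum_j\mathsf M_{ij}\Theta_0\zeta_j'=\tO(1)$ and
$\chi_i=1\{|y_i|\le n^{-\delta/2}\}$. Condition on everything except the two
copies of the innovations in the first family. The conditional expectation in
\eqref{eq:sym} factors over $i$. By \eqref{eq:phase} and \eqref{eq:zeta} with
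$z=2\lambda y_i$, factor $i$ has modulus at most $\chi_i+\tO(n^{-\delta})$.

Let $e$ be a unit eigenvector of $\Theta_0$ whose eigenvalue has modulus at
least $q^{-1/2}$. For $\mathcal J\subset\{1,\dots,D\}$, choose an invertible
square submatrix of $\mathsf M$ with row set $\mathcal J$, and condition on
the $\zeta_j'$ outside its column set. If $\chi_i=1$ for all $i\in\mathcal J$,
each of the remaining independent variables $e^\top\zeta_j'$ lies in a given
interval of length $O(n^{-\delta/2})$. Hence
$\E\prod_{i\in\mathcal J}\chi_i=O(n^{-\delta|\mathcal J|/2})$. Expanding the
product and applying the Cauchy--Schwarz inequality bounds \eqref{eq:sym} by
\[
 \sum_{\mathcal J}\tO\bigl(n^{-\delta|\mathcal J|/4}\,
 n^{-\delta(D-|\mathcal J|)}\bigr)=\tO(n^{-\delta D/4}).
\]
Since $D$ is arbitrary, the lemma follows.
\end{proof}

\section{From Smooth Functionals to Coverage}\label{app:main}

Let $\mathcal P$ be the cone of positive semidefinite $q\times q$ matrices.

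\begin{lemma}[Limit measures]\label{lem:limit}
The functionals $\mu_0,\mu_1,\mu_2$ are signed measures with Schwartz
densities. They assign to $\mathcal P$ the masses $1-\eta$, $\fa+\fb$, and
$\fb$, respectively. Moreover, $0<\fa,\fb<\infty$.
\end{lemma}

\begin{proof}
For $c_1>0$, the characteristic function of $c_1K+c_2I-c_3Z_0^{\otimes2}$ is
\[
 e^{\mathrm ic_2\tr\Theta}\det(I+2\mathrm ic_3\Theta)^{-1/2}
 \prod_{j\ge1}\det\{I-2\mathrm ic_1(j\pi)^{-2}\Theta\}^{-1/2}.
\]
Each factor of the product has modulus at most one and is
$O(|\Theta|^{-1/2})$. All logarithmic derivatives in $\Theta$ and the
parameters are polynomially bounded. The densities therefore form a smooth
family of Schwartz functions. The functionals $\mu_1$ and $\mu_2$ are the
derivatives at $v=0$ of the laws of
$\kappa\{(1+4v)K+vI\}-(1+2v)Z_0^{\otimes2}$ and $Q_\infty+\kappa vI$. These
laws give $\mathcal P$ the masses
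\[
 \E\,\Phi\Bigl(\frac{(1+4v)K+vI}{1+2v}\Bigr)
 \quad\text{and}\quad\E\,\Phi(K+vI),\qquad v\ge0 .
\]
The formula
$\Phi(M)=(2\pi)^{-q/2}(\det M)^{1/2}\int_{|y|^2\le\kappa}e^{-y^\top My/2}dy$
shows that $\|\nabla\Phi(M)\|\le C(1+\|M^{-1}\|)$. The matrix $K$ dominates a
multiple of a Wishart matrix with arbitrarily many degrees of freedom, so
$K^{-1}$ has all moments. Differentiation under the expectation gives
$\fa+\fb$ and $\fb$. Finally, $\nabla\Phi\succeq0$ by monotonicity, and
$\ip{\nabla\Phi(M)}M$ is $\kappa$ times the strictly positive density of
$Z_0^\top M^{-1}Z_0$ at $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Take $\tau=0$ and $\sigma_n=0$ in \eqref{eq:Qn}. Let $Q_n^\circ$ be the same
matrix computed from the actual iterates, centered at their stationary means.
It differs negligibly from $Q_n$. The coverage event contains
$\{Q_n^\circ\succ0\}$ and is contained in $\{Q_n^\circ\succeq0\}$.

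Fix a small $\delta>0$ and put $\varepsilon=n^{-\delta/2}/T$. Let
$\phi_\varepsilon$ be a standard radial mollifier supported in the ball of
radius $\varepsilon/3$. Let $\chi$ be a smooth radial cutoff with values in
$[0,1]$, equal to one on the unit ball and zero outside the ball of radius
two. Define
\[
 g^\pm(M)=\chi(M/n^\delta)\,
 (1_{\mathcal P\mp\varepsilon I}*\phi_\varepsilon)(M).
\]
Outside an event of negligible probability, $|Q_n|\le n^\delta$ and
$|Q_n-Q_n^\circ|\le\varepsilon/3$. The indicator of coverage then lies between
$g^-(Q_n)$ and $g^+(Q_n)$.

Let $g$ be either function. For every $k$,
$|\widehat g(\Theta)|\le C_kn^{q^2\delta}(1+\varepsilon|\Theta|)^{-k}$. Define
$g_0$ by $\widehat g_0(\Theta)=\widehat g(\Theta)\chi(\Theta/n^{3\delta})$. It
is invariant under orthogonal conjugation, and its derivatives up to order
eight are bounded by $B=O(n^{C_q\delta})$, where $C_q$ depends only on $q$.

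By Fourier inversion, $\E(g-g_0)(Q_n)$ is negligible. Indeed,
Lemma~\ref{lem:cf} handles $|\Theta|\le n^{1+\delta}/m$, and beyond that range
$\varepsilon|\Theta|\ge n^{\delta/3}$ for large $n$. By
Lemma~\ref{lem:limit}, each $\mu_i(g-g_0)$ is also negligible. The set between
$\mathcal P-2\varepsilon I$ and $\mathcal P+2\varepsilon I$ meets every line
parallel to $I$ in an interval of length $O(\varepsilon)$. Hence
\begin{equation}\label{eq:mu}
 \mu_i(g_0)=\mu_i(\mathcal P)+O(\varepsilon),\qquad i=0,1,2 .
\end{equation}
Proposition~\ref{prop:smooth} now gives, for both choices of $g$,
\[
 \E g(Q_n)=1-\eta+\frac{(\fa+\fb)\Delta}T+O(\varepsilon)
 +\tO\{n^{C_q\delta}T^{-1}(\sqrt\alpha+T^{-1/2})\}.
\]
Choose $\delta$ small relative to $\nu$ and $1-\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:design} and Corollary~\ref{cor:iff}]
(i) If $\omega=0$, then $\Delta$ is the integral of
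$q^{-1}\tr\{\Gamma^{-1}RH(u)\Omega H(u)^\top R^\top\}$. This function is
continuous, nonnegative, and equal to one at $u=0$.

(ii) Let the states $(s_1,s_2)$ be i.i.d.\ uniform on $\{-1,1\}^2$. Take
features $(s_1,\sqrt\lambda\,s_2)^\top$ and reward $1\{s_1=s_2\}$ at the
current state. The features have mean zero, so for every discount factor
\[
 \bA=\diag(1,\lambda),\qquad\theta^*=0,\qquad
 \Omega=\tfrac12vv^\top,\quad v=(1,\lambda^{-1/2})^\top .
\]
For $R=(z,(1-z)\sqrt\lambda)$ we have $\Gamma=1/2$. With
$\psi(u)=\sum_\ell w_\ell e^{-a_\ell u}$,
\[
 \Delta=\int_0^\infty\{z\psi(u)+(1-z)\psi(\lambda u)\}^2du
 -\omega\Bigl(z+\frac{1-z}\lambda\Bigr).
\]
As $\lambda\to\infty$, this tends to $z^2\int_0^\infty\psi^2-\omega z$, which
takes both signs near $z=0$ if $\omega\ne0$. Fix $z$, and then fix $\lambda$
large enough.

(iii) The function $\Pr(X>u)$ is a linear combination of the $e^{-a_\ell u}$
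and equals $1-O(u^L)$ near zero. Its coefficients thus solve \eqref{eq:rr}
with $\qR=L-1$, so it equals $\psi$. Consequently
\[
 \omega=\int_0^\infty\psi=\sum_\ell\frac1{a_\ell},\qquad
 \omega-\int_0^\infty\psi^2=\int_0^\infty\psi(1-\psi)=\tfrac12\E|X-X'| .
\]
If $\bA\Omega=\Omega\bA^\top$, then
$\int_0^\infty H\Omega H^\top=(\int_0^\infty\psi^2)\bA^{-1}\Omega$, which
gives the formula. The trace is positive because
$\bA^{-1}\Omega=2\int_0^\infty e^{-\bA u}\Omega e^{-\bA^\top u}du$. Adding a
node adds to $X-X'$ an independent centered variable with full support. By
Jensen's inequality, this strictly increases $\E|X-X'|$.

The corollary follows from (i), (ii), and Theorem~\ref{thm:exp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:corr}]
Take $\tau=\tau_*$ and $\sigma_n=0$ in \eqref{eq:Qn}. The reduction to $g_0$
in the proof of Theorem~\ref{thm:exp} is unchanged. Write
\[
 Q_n=Q(S)-\kappa\tau_*D_n,\qquad D_n=\cV(S)-\sum_\ell w_\ell\cV(S^\ell).
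\]
Because $\sum_\ell w_\ell=1$, adding the same path to every $S^\ell$ does not
change $D_n$. Remove the common random walk in \eqref{eq:sum}. The remaining
boundary paths are $\tO(T^{-1/2})$, and the remainders are
$\tO(\sqrt\alpha)$. Since $\nu>1/2$, it follows that
\[
 D_n=\frac1n\sum_{s=1}^nD_{n,s}+\tO(n^{-1/2}),\qquad
 D_{n,s}=\frac1n\Bigl\{\Bigl(\sum_\ell w_\ell v_s^\ell\Bigr)^{\otimes2}
 -\sum_\ell w_\ell(v_s^\ell)^{\otimes2}\Bigr\},
\]
where $v_s^\ell=R\{u_s^\ell-(1-s/n)u_0^\ell-(s/n)u_n^\ell\}$. In particular,
$D_{n,s}$ and $D_n$ are $\tO(1/T)$.

By \eqref{eq:covJ},
\begin{align*}
 \Cov\Bigl(\sum_\ell w_\ell u_0^\ell\Bigr)
 &=\frac1\alpha\int_0^\infty H\Omega H^\top+O(1),\\
 \sum_\ell w_\ell\Cov(u_0^\ell)
 &=\frac\omega\alpha\int_0^\infty e^{-\bA v}\Omega e^{-\bA^\top v}dv+O(1)=O(1).
\end{align*}
Except for $O(m)$ values of $s$, the three times in $v_s^\ell$ have negligible
cross-covariances. Since $\int_0^1\{1+(1-r)^2+r^2\}dr=5/3$ and $\omega=0$,
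\[
 \frac1q\E\tr D_n=\frac{5\Delta}{3T}+\tO(n^{-1/2}+T^{-2}).
\]

Up to a negligible error, $D_{n,s}$ depends on at most six of the
$\mathsf U_j$. It is then independent of the path obtained by deleting at most
nine terms $X_j$ from $S$. This deletion changes $\nabla g_0(Q(S))$ by
$\tO(BT^{-1/2})$. Taylor's formula therefore gives
\[
 \E g_0(Q_n)=\E g_0(Q(S))-\kappa\tau_*\ip{\E\nabla g_0(Q(S))}{\E D_n}
 +\tO\{B(n^{-1/2}+T^{-3/2})\}.
\]
By Proposition~\ref{prop:smooth} and \eqref{eq:mu}, the coefficient of
$\Delta/T$ is $\fa+\fb-\frac53\tau_*\fb=0$. Finally,
$n^{-1/2}=O(T^{-1}n^{1/2-\nu})$, so a sufficiently small $\delta$ gives the
stated remainder.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:star}]
Take $\sigma_n=\sqrt n\,R(\tRR-\theta^*)$ in \eqref{eq:Qn}. By (F2),
\[
 |\sigma_n|=O(T^{-1/2}n^{-\delta_1}),\qquad\delta_1=\nu(\qR+3/2)-1>0 .
\]
The reduction to $g_0$ is again unchanged. The shift adds the linear path
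$l_s=(s/n)\sigma_n$ to $S$. For $F=g_0\circ Q$,
\[
 F(S+l)=F(S)+DF(S)[l]+\tO(B|\sigma_n|^2).
\]
The middle term is odd in $S$, so its expectation is
$\tO(B|\sigma_n|T^{-1/2})$ by Lemma~\ref{lem:gauss}(a). For the corrected
normalizer, $D_n$ is unaffected and the term linear in $D_n$ changes by
$\tO(B|\sigma_n|/T)$. All these errors are $\tO(Bn^{-\delta_1}/T)$, and are
absorbed by taking $\delta$ small.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cold}]
Let $z_t^\ell$ be the initialized iterate minus the stationary one. Then
$z_t^\ell=(I-\alpha_\ell A_t)z_{t-1}^\ell$, and
$\|z_t^\ell\|_{L^2}\le Ce^{-c\alpha t}$ by (F1). Summation gives
\[
 \sum_{t=1}^sz_t^\ell=(\alpha_\ell^{-1}\bA^{-1}-I)(z_0^\ell-z_s^\ell)
 -\bA^{-1}\sum_{t=1}^s(A_t-\bA)z_{t-1}^\ell .
\]
The last sum is $O(\alpha^{-1/2})$ in $L^2$, by \eqref{eq:poisson}. Since
$z_0^\ell=\theta_0-\theta^*-h_0^\ell$ and $\omega=0$, Lemma~\ref{lem:lin}
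gives the same bound for $\sum_\ell w_\ell z_0^\ell/\alpha_\ell$. At time $s$,
the normalized initialized and stationary RR paths therefore differ in $L^2$
by at most
\[
 C\bigl\{T^{-1/2}+(\alpha\sqrt n)^{-1}e^{-c\alpha s}\bigr\}.
\]
This tends to zero at $s=n$. Its mean square over $s$ is
$O(T^{-1}+n^{-2}\alpha^{-3})$, which tends to zero for $\nu<2/3$. The two
endpoints, and the two normalizers, thus differ by $o_p(1)$. The result
follows from (F3) and the continuous mapping theorem.
\end{proof}

\end{document}
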